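# Limits of Rank-One-Based Convexification for the Pooling Problem: Universality and ∃ℝ-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pooling problem, raw materials are blended in intermediate tanks on their way to final products. Jalilian and Kocuk proved that the rank-one set describing one tank with flow bounds has a second-order cone representable convex hull. They applied relaxations of this hull to the mining problem, in which each stockpile is a path of tanks. We show that their theorem has no analogue for such paths. For one fixed family of paths without quality constraints, every nonempty compact convex semialgebraic set is an affine image of an exposed face of one of the convex hulls. Linear optimization over this family is complete for the existential theory of the reals (∃ℝ). We also prove that the mining problem is ∃ℝ-complete with two stockpiles and arbitrarily many specifications, ∃ℝ-complete with two specifications and arbitrarily many stockpiles, and NP-hard with two of each. The standard pooling problem is ∃ℝ-complete with one specification. Finally, on a path of 17 tanks, no semidefinite relaxation built from flow bounds alone is exact for all linear objectives, even after ideal bound tightening. All these results concern exact optimization.

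**Keywords:** pooling problem; convexification; bound tightening; existential theory of the reals

## 1 Introduction

Choosing a cheapest blend of raw materials is a linear program when every material goes directly to a final product. If the materials first meet in intermediate tanks, called *pools*, then all streams leaving a pool must have the same composition. This nonconvex requirement defines the *pooling problem* (Haverly, 1978). The *standard* problem has source-to-pool, pool-to-terminal and source-to-terminal arcs. The *generalized* problem also has arcs between pools (Audet et al., 2004). One of its special cases is the *mining problem* of Boland et al. (2015), where the successive states of a stockpile form a path of pools.

The complexity of pooling has been studied in terms of NP-hardness. Alfaki and Haugland (2013) proved NP-hardness with one pool, and Haugland (2016) proved it with one specification. Boland et al. (2017) gave a polynomial algorithm for one pool with a bounded number of inputs. Dey and Gupte (2015) analyzed the approximation quality of mixed-integer linear programming (MILP) techniques. These results do not determine whether the problem belongs to NP, which an exact and efficiently constructible MILP formulation would require.

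A second line of work convexifies substructures. Dey et al. (2020) expressed the blending condition as a rank-one constraint on a matrix of decomposed flows. They obtained a polyhedral convex hull when, besides the overall sum, only the row sums or only the column sums are bounded. Jalilian and Kocuk (2023) allowed all three kinds of bounds and proved that the hull is second-order cone representable. They also derived linear relaxations of it, strengthened them by bound tightening, and tested them on mining instances with two stockpiles and four specifications.

Our tools come from real algebraic geometry. The class ∃ℝ consists of the decision problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP, lies in PSPACE (Canny, 1988), and is widely believed to be larger than NP. Universality theorems, which find arbitrary semialgebraic sets inside a special class of problems, go back to Mnëv (1988). From Abrahamsen et al. (2022) we take an ∃ℝ-complete problem and the idea of replacing multiplication by inversion. Our Theorem 1 is modeled on their universality results for art galleries. We also use the convex semialgebraic sets without semidefinite representations found by Scheiderer (2018).

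The relaxations of Jalilian and Kocuk treat one pool at a time, so a natural improvement would be to convexify a whole stockpile. On the geometric side, we show that this is as difficult as describing every compact convex semialgebraic set. On the complexity side, we prove the results in Table 1. We are not aware of an earlier ∃ℝ-hardness result for any version of the pooling problem.

**Table 1:** Complexity results.

| Problem | Restriction | Complexity | Result |
|---|---|---|---|
| Linear objective on a path of pools | Flow bounds only | ∃ℝ-complete | Theorem 2 |
| Mining | Two stockpiles | ∃ℝ-complete | Theorem 4(a) |
| Mining | Two specifications | ∃ℝ-complete | Theorem 4(b) |
| Mining | Two stockpiles and two specifications | NP-hard | Theorem 4(c) |
| Standard pooling | One specification, two inputs per pool | ∃ℝ-complete | Theorem 5 |

Section 2 treats a path of pools with flow bounds. Section 3 treats the mining problem and the standard pooling problem. Section 4 concerns bound tightening, and Section 5 concludes.

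**Notation:** We write $[n]=\{1,\dots,n\}$. Empty products equal 1. For an affine function $f$, $\|f\|$ is the sum of the absolute values of its nonconstant coefficients. A set is *semidefinite representable* if it is a projection of the solution set of a linear matrix inequality. This includes polyhedra and second-order cone representable sets. In complexity statements, all data are rational and encoded in binary.

## 2 Main Results

Let $\tilde{\mathcal T}$ denote a set of nonnegative matrices of rank at most one with lower and upper bounds on the row sums, column sums and overall sum. This is the set studied by Jalilian and Kocuk (2023). We link $n$ such sets by flow conservation.

Pool $t\in[n]$ receives $q_t$ units from source $t$, where $q_1=2$ and $q_t=1$ for $t\ge2$. It also receives whatever pool $t-1$ passes on. It delivers at most one unit to terminal $t$ and passes on the rest, which may not exceed $1+t/3$. The last pool passes its rest to a surplus terminal.

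For $1\le s\le t\le n$, let $x_{st}$ be the flow from source $s$ to terminal $t$. Define

$$
h_{st}:=q_s-\sum_{\tau=s}^t x_{s\tau},\qquad w_t:=\sum_{s=1}^t x_{st},\qquad y_t:=\sum_{s=1}^t h_{st}.
$$

Thus $w_t$ is the delivery of pool $t$, $y_t$ is the stock it passes on, and $h_{st}$ is the part of that stock coming from source $s$. The decomposed flow matrix $X^t\in\mathbb R^{t\times2}$ of pool $t$ has rows $(x_{st},h_{st})$. We study the set

$$
\tilde{\mathcal C}_n:=\{x:\ X^t\ge0,\ \operatorname{rank}(X^t)\le1,\ w_t\le1,\ y_t\le1+t/3,\ \ t\in[n]\}. \tag{1}
$$

It has no quality constraints and no parameter other than $n$. We will prove the following two theorems.

**Theorem 1.** *Let $K\subseteq[2/3,1]^d$ be a nonempty compact semialgebraic set. There are an integer $n$ and an affine function $f$ such that*

$$
K=\{(w_1,w_4,\dots,w_{3d-2}):\ x\text{ minimizes }f\text{ over }\tilde{\mathcal C}_n\}.
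$$

*In particular, every nonempty compact convex semialgebraic set is an affine image of an exposed face of $\operatorname{conv}(\tilde{\mathcal C}_n)$ for some $n$. If $K$ is described by non-strict polynomial inequalities with rational coefficients, then $f$ can be chosen rational.*

**Theorem 2.** *Given $n$ and the full list of coefficients of an affine function $f$, deciding whether $\min\{f(x):x\in\tilde{\mathcal C}_n\}\le0$ is ∃ℝ-complete.*

Consider any class of convex sets that is closed under affine images and intersections with hyperplanes. By Theorem 1, if it contains all the hulls $\operatorname{conv}(\tilde{\mathcal C}_n)$, then it contains all compact convex semialgebraic sets.

**Remark 1.** For a single pool, the problem in Theorem 2 is in NP. By Lemma 1 of Jalilian and Kocuk (2023), some optimal point of $\tilde{\mathcal T}$ has at most one row sum and at most one column sum strictly between their bounds. Once this pattern is guessed, the vectors $r,c$ of row and column sums are affine in the overall sum $\sigma$. Since $X=0$ or $X=rc^\top/\sigma$, it remains to test one quadratic inequality on an interval.

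Before proving the theorems, we recall the source of our hardness results.

**Theorem 3** (Abrahamsen et al., 2022). *The following problem, ETR-INV, is ∃ℝ-complete. Given equations of the forms $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=1$, decide whether they have a solution with all variables in $[1/2,2]$.*

### 2.1 Delivery Plans

Flow conservation gives

$$
y_t=1+\sum_{\tau=1}^t(1-w_\tau), \tag{2}
$$

and we put $y_0:=1$. The *plans* are the points of the polytope

$$
P_n:=\{w\in[0,1]^n:\ y_t\le1+t/3,\ t\in[n]\}.
$$

For every plan, $y_t$ is nondecreasing in $t$ and at least 1.

The two columns of $X^t$ add up to $(h_{1,t-1},\dots,h_{t-1,t-1},q_t)$. The rank condition says that they split this vector in the ratio $w_t:y_t$. Hence each plan determines exactly one point $x(w)$, and $\tilde{\mathcal C}_n=x(P_n)$.

Put $\rho_0:=0$ and $\rho_t:=y_t/(y_t+1)$ for $t\ge1$. For $s\le t$, passing from pool $t$ to pool $t+1$ multiplies the combined share of sources $1,\dots,s$ by $\rho_t$. Therefore

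$$
D_{st}:=\sum_{\sigma=1}^s x_{\sigma t}=w_t\prod_{\tau=s}^{t-1}\rho_\tau,\qquad
H_{st}:=\sum_{\sigma=1}^s h_{\sigma t}=y_t\prod_{\tau=s}^{t-1}\rho_\tau, \tag{3}
$$

and taking differences gives

$$
x_{st}=(1-\rho_{s-1})D_{st},\qquad h_{st}=(1-\rho_{s-1})H_{st}. \tag{4}
$$

We regard functions of $x$ also as functions of the plan. A function on $F\subseteq P_n$ is called *affine in $x$* if it agrees on $F$ with an affine function of $x(w)$. The functions $w_t,y_t,D_{st},H_{st}$ are affine in $x$ on all of $P_n$.

The first lemma is an exact penalty argument that lets us work on a face of $P_n$.

**Lemma 1.** *Let $\nu$ be an affine function of $x$ that is nonnegative on $P_n$, and let $F:=\{w\in P_n:\nu(w)=0\}$. Assume that*

$$
\text{for every }w\in P_n\text{ there is }w'\in F\text{ with }|y_t-y'_t|\le\nu(w)\text{ for all }t. \tag{5}
$$

*Let $f$ be an affine function of $x$ that is nonnegative on $F$. Then $f^*:=f+(1+(n+2)\|f\|)\nu$ is nonnegative on $P_n$, and its zeros in $P_n$ are exactly the zeros of $f$ in $F$.*

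*Proof.* Take $w$ and $w'$ as in (5). Then $|w_t-w_t'|\le2\nu(w)$ and $|\rho_t-\rho_t'|\le\nu(w)$. By (3) and (4), $x_{st}$ is the product of $w_t$ and at most $n$ factors of the form $\rho_\tau$ or $1-\rho_\tau$. All factors lie in $[0,1]$, so $|x_{st}(w)-x_{st}(w')|\le(n+2)\nu(w)$. Consequently,

$$
f^*(w)\ge f(w')+\nu(w)\ge\nu(w).
$$

Both claims follow, since $f^*=f$ on $F$. ∎

### 2.2 Encoding Polynomial Equations

Let $n=3m$, and call the pools $3j-2,3j-1,3j$ *block* $j$. We use

$$
\nu:=\sum_{j=1}^m\big[(1-w_{3j-1})+(j+1-y_{3j})\big],\qquad F:=\{w\in P_n:\nu(w)=0\}.
$$

Each expression in parentheses is nonnegative on $P_n$. On $F$ we have $y_{3j-2}=y_{3j-1}$. Call this value $Y_j$, and put $r_j:=Y_j/(Y_j+1)$.

**Lemma 2.** *The face $F$ has the following properties.*

1. *It is parametrized by independent choices $Y_j\in[j,j+1/3]$, $j\in[m]$. Moreover, $w_{3j-2}=j+1-Y_j$ ranges over $[2/3,1]$.*
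2. *Condition (5) holds.*
3. *For $i<j$ and $a,b\in\{0,1,2\}$, the function $r_i^aM_{ij}r_j^b$ is affine in $x$ on $F$, where $M_{ij}:=\prod_{i<k<j}r_k^2>0$.*

*Proof.* On $F$ we have $j=y_{3j-3}\le Y_j\le1+(3j-2)/3=j+1/3$. Conversely, any such values give a plan in $F$ through

$$
(w_{3j-2},w_{3j-1},w_{3j})=(j+1-Y_j,\ 1,\ Y_j-j).
$$

For the second property, take $w\in P_n$ and let $w'\in F$ have parameters $Y_j=\max\{j,y_{3j-2}\}$. In the three pools of block $j$, the stocks of $w$ and $w'$ differ by at most

$$
j-y_{3j-3},\qquad (j-y_{3j-3})+(1-w_{3j-1}),\qquad j+1-y_{3j},
$$

respectively. Each of these is at most $\nu(w)$.

For the third property, note that on $F$ we have

$$
\rho_{3k-2}=\rho_{3k-1}=r_k,\qquad \rho_{3k}=\frac{k+1}{k+2},\qquad w_{3k-1}=1,\qquad y_{3k}=k+1.
$$

Put $s=3i-a$. By (3), the functions $H_{s,3j-3}$, $D_{s,3j-1}$ and $H_{s,3j}$ are positive constant multiples of $r_i^aM_{ij}r_j^b$ for $b=0,1,2$, respectively. The constants are rational numbers with $O(n\log n)$ bits. ∎

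The factor $M_{ij}$ depends on all blocks between $i$ and $j$. It is positive, however, so it changes neither the sign nor the zeros of a function that it multiplies. This is what allows a linear objective to couple distant blocks.

A *simple system* has variables $z_1,\dots,z_N$, each restricted to a compact interval of positive length, and equations of two types:

- **Type I:** $az_iz_j+bz_i+cz_j=e$, where $i\ne j$.
- **Type II:** $az_i+bz_j+cz_k=e$, where the indices need not be distinct.

Any of the coefficients may be zero.

**Lemma 3.** *For every simple system there are an integer $n$ and an affine function $f^*$ of $x$, nonnegative on $P_n$, with the following property. Read $z_j$ from $w_{3j-2}$ by the increasing affine map from $[2/3,1]$ onto the interval of $z_j$. Then the zeros of $f^*$ in $P_n$ correspond bijectively to the solutions of the system. For a rational system, $f^*$ is rational and computable in polynomial time.*

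*Proof.* Assign block $j$ to $z_j$ for $j\in[N]$. For each Type II equation, append three consecutive blocks carrying new copies of its three variables, with the same intervals. Replace the equation by the same equation in the copies. Add Type I equations saying that each copy equals its original. From now on, $z_j$ denotes the variable of block $j$, for every $j\in[m]$.

On $F$, define $z_j$ as an increasing affine function of one of three quantities:

- $w_{3j-2}$, for an original variable;
- $r_j$, for the first and last blocks of an appended triple;
- $1/r_j$, for the middle block of an appended triple.

In each case, choose the affine function whose range is the interval of $z_j$. By Lemma 2, this identifies $F$ with the product of the intervals. Since $Y_j=r_j/(1-r_j)$, there is a factor $\delta_j\in\{1-r_j,1,r_j\}$, positive on $F$, such that $\delta_jz_j$ is affine in $r_j$.

For each equation, we now construct a nonnegative function on $F$ that is affine in $x$ and vanishes exactly when the equation holds.

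**Case 1:** The equation is $g(z_i,z_j)=0$, of Type I, with $i<j$. The polynomial $\delta_i\delta_jg$ has degree at most one in each of $r_i$ and $r_j$. By Lemma 2, the function

$$
M_{ij}\,(\delta_i\delta_jg)^2
$$

is affine in $x$. It has the required sign and zeros.

**Case 2:** The equation is $g(z_{j-1},z_j,z_{j+1})=0$, of Type II, on an appended triple. Then $r_jg$ is a linear combination of

$$
r_{j-1}r_j,\qquad r_jr_{j+1},\qquad r_j,\qquad 1.
$$

A product of two of these is either $r_{j-1}r_j^2r_{j+1}$, or a monomial in two adjacent $r$'s with degree at most two in each. Lemma 2 covers both kinds. Hence $(r_jg)^2$ is affine in $x$, and it has the required sign and zeros.

Let $f$ be the sum of the affine functions of $x$ obtained in the two cases, and apply Lemma 1 to obtain $f^*$. Each equation contributes a bounded number of the monomials of Lemma 2, so the construction takes polynomial time. ∎

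### 2.3 Universality and Completeness

*Proof of Theorem 1.* Every closed semialgebraic set is a finite union of sets defined by non-strict polynomial inequalities (Bochnak et al., 1998, Theorem 2.7.2). Write

$$
K=\bigcup_i\{z:\ g_{ik}(z)\ge0\text{ for all }k\}.
$$

A point $z\in[2/3,1]^d$ lies in $K$ if and only if there are $\theta_i\in[0,1]$ with

$$
\sum_i\theta_i-1\ge0,\qquad \theta_ig_{ik}(z)\ge0\quad\text{for all }i,k. \tag{6}
$$

Since $4uv=(u+v)^2-(u-v)^2$, the polynomials in (6) can be evaluated by squarings and by affine operations with at most two arguments. Introduce a variable for each intermediate value. An affine operation is a Type II equation. For a squaring $v=u^2$, choose an integer $R$ larger than all possible values of $|u|$ and use three more variables $a,b,c$ with

$$
a(R+u)=1,\qquad b(R-u)=1,\qquad c=a+b,\qquad c(R^2-v)=2R.
$$

These equations are of Types I and II. The first three give $c=2R/(R^2-u^2)$, so the last is equivalent to $v=u^2$.

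Give every intermediate variable an interval containing all its intended values. Give each variable representing a left-hand side in (6) the interval $[0,U]$, with $U$ sufficiently large. The solutions of this simple system project onto $K$. List the coordinates of $z$ first, with intervals $[2/3,1]$, and apply Lemma 3. As $K$ is nonempty, the resulting function has minimum 0, and its minimizers project onto $K$. The construction preserves rationality of the $g_{ik}$.

The minimizers over $\operatorname{conv}(\tilde{\mathcal C}_n)$ form an exposed face, whose projection is $\operatorname{conv}(K)$. Every compact set can be scaled and translated into $[2/3,1]^d$, which proves the statement about convex sets. ∎

*Proof of Theorem 2.* The rank conditions say that certain $2\times2$ minors vanish, so the problem is in ∃ℝ. In an instance of ETR-INV, replace each equation $z_iz_i=1$ by $z_i=1$. The result is a simple system. Lemma 3 gives a function whose minimum is 0 if the system is solvable. Otherwise the minimum is positive, because $\tilde{\mathcal C}_n$ is compact. ∎

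## 3 The Pooling Problem

We now turn to problems stated in terms of specifications.

### 3.1 Problem Definition and Notation

An instance of the *mining problem* consists of initially empty stockpiles and a sequence of events of two kinds.

- A *supply* adds a given amount of material, with given nonnegative specifications, to a given stockpile. The stockpile mixes perfectly.
- A *demand* removes a given total amount. We choose how to divide it among the stockpiles, subject to their current stocks.

A demand may place upper limits on some specifications. If its size is $d$ and it has limit $\mu$ on a specification, then its *allowance* for that specification is $\mu d$. The penalty is the amount by which the delivered content exceeds the allowance, and is zero if there is no excess. The objective is to minimize the total penalty. This is the time-indexed problem considered by Boland et al. (2015) and Jalilian and Kocuk (2023), specialized to upper limits and unit penalty rates.

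With one stockpile there is nothing to decide. The next theorem covers the larger cases.

**Theorem 4.** *Consider the problem of deciding whether a mining instance has a plan with penalty at most a given threshold.*

*(a) It is ∃ℝ-complete with two stockpiles and an unrestricted number of specifications. This holds even if the supply and demand amounts are the same in every period after the first.*

*(b) It is ∃ℝ-complete with two specifications and an unrestricted number of stockpiles, even for threshold zero.*

*(c) It is NP-hard with two stockpiles and two specifications, even for threshold zero.*

Membership in ∃ℝ is immediate. Use variables for the contents of the stockpiles, the fractions withdrawn and the penalties; all constraints are then linear or bilinear. We prove the three hardness statements in turn.

### 3.2 Two Stockpiles

*Proof of Theorem 4(a).* In period $t\in[n]$, the first stockpile receives $q_t$ units, the second receives $1/3$ unit, and then one unit is demanded. Suppose that the first stockpile delivers $w_t$. By (2), the stock of the second after period $t$ is

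$$
t/3-\sum_{\tau\le t}(1-w_\tau)=1+t/3-y_t.
$$

Hence the feasible plans are exactly the points of $P_n$.

Let $f=c_0+\sum_{s\le t}c_{st}x_{st}$ be an objective from Theorem 2. Put $c_{st}=0$ for $s>t$, and choose $\Lambda\ge\max|c_{st}|$. Introduce $n$ specifications. Specification $t$ has value $\Lambda+c_{st}$ in supply $s$ of the first stockpile, and value $\Lambda$ in every supply of the second. Demand $t$ has limit 0 on specification $t$ and no other limit. Its penalty is

$$
\sum_{s\le t}(\Lambda+c_{st})x_{st}+\Lambda(1-w_t)=\Lambda+\sum_{s\le t}c_{st}x_{st}.
$$

The total penalty is at most $n\Lambda-c_0$ exactly when $f\le0$. ∎

### 3.3 Two Specifications

Here we store numbers in separate stockpiles. The difficulty is that every stockpile may serve every demand. We use the ratio of the two specifications to control which stockpiles actually do so.

*Proof of Theorem 4(b).* We first rewrite ETR-INV, then describe the materials and events, and finally verify the reduction.

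**The equations.** Substitute $\xi_i=z_i-1/4\in[1/4,7/4]$, and put $\varphi(\xi):=4\xi/(4\xi+1)$. Then $\varphi(\xi_i)=1-1/(4z_i)$, and the equations of ETR-INV become

$$
\begin{aligned}
z_i=1&:\quad \xi_i=3/4,\\
z_iz_j=1&:\quad \varphi(\xi_i)+\xi_j/4=15/16,\\
z_i+z_j=z_k&:\quad \xi_k+\xi'=2,\quad \xi_i+\xi_j+\xi'=7/4.
\end{aligned}\tag{7}
$$

In the last line, $\xi'\in[1/4,7/4]$ is a new variable. Each equation in (7) is a sum of *terms* of the form $\xi$, $\xi/4$ or $\varphi(\xi)$. Discard variables that do not occur.

The events are grouped into stages. There is one stage for each variable, followed by one for each occurrence of $\varphi$, followed by one for each equation. Number them $1,\dots,J$ in this order.

**The materials.** We use materials with the specification vectors

$$
A=(0,0),\qquad B_j=(\lambda_j,1-\lambda_j)\quad(j\in[J]),\qquad C=(1,0),
$$

where $\lambda_j=j/(2J+1)<1/2$. We write $aA+bB_j$ for a blend of $a$ units of $A$ and $b$ units of $B_j$. A *demand for* this blend has size $a+b$, and its limits are the two specifications of the blend.

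After the last stage, add a final demand for all remaining stock. Choose its allowances so that, for each specification, the total allowance equals the total content supplied. All material is delivered. Hence the penalty is zero if and only if every demand receives exactly its allowances. If the earlier demands do so, then the final one does so automatically. We consider only such plans.

To *retire* a stockpile, supply it with an amount of $C$ equal to everything it has received so far. Its specifications then satisfy $\mu_1\ge\mu_2$ and $\mu_1>0$. To *label* a stockpile of pure $A$ with $i$, supply it with one unit of $B_i$.

We maintain the following invariant: at the start of stage $j$, every nonempty stockpile is retired or has a label $i\ge j$. Consider the linear function

$$
\ell_j(\mu_1,\mu_2):=\mu_1-\lambda_j(\mu_1+\mu_2).
$$

It vanishes on blends of $A$ and $B_j$. It is positive on retired stockpiles and on those with a label $i>j$. Every demand in stage $j$ will be for a blend of $A$ and $B_j$. Therefore it cannot draw on a retired stockpile or on one with a label $i>j$. We call the other nonempty stockpiles *active*.

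**Transfers.** Suppose that the only active stockpile contains $m(\xi A+B_j)$, and let $\beta$ be a constant with $0<\beta\le m$ and $\beta\xi\le2$. A *$\beta$-transfer* supplies $2A$ to a new stockpile and then demands $2A+\beta B_j$.

The old stockpile must deliver $\beta(\xi A+B_j)$, and the new one must deliver $(2-\beta\xi)A$. Both deliveries are feasible. The new stockpile is left with $\beta\xi A$, and the composition of the old one is unchanged.

**Stage $j$ for a variable.** Suppose that the variable occurs in $k$ terms. Supply $\frac74kA$ to a new stockpile $p$ and $\frac32kA$ to a new stockpile $p'$. Then demand $\frac32kA$. The possible remaining contents of $p$ are exactly $k\xi A$ with $\xi\in[1/4,7/4]$. This choice sets the value of the variable.

Retire $p'$ and supply $kB_j$ to $p$. Perform one transfer for each occurrence of the variable, with $\beta=1/4$ for a term $\xi/4$ and $\beta=1$ otherwise. Label each new stockpile immediately after its transfer. The label is the stage of that occurrence of $\varphi$ if the term is $\varphi(\xi)$, and the stage of the equation otherwise. Finally, retire $p$.

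**Stage $j$ for an occurrence of $\varphi$.** The only active stockpile $p$ contains $\xi A+B_j$. Supply $2B_j$ to a new stockpile $p'$, and demand $\frac14A+B_j$. Stockpile $p$ must deliver the fraction $1/(4\xi)\le1$ of its contents. Stockpile $p'$ delivers the rest and keeps $(1+1/(4\xi))B_j$.

Retire $p$ and supply one unit of $A$ to $p'$, which then contains

$$
\Big(1+\frac1{4\xi}\Big)\big(\varphi(\xi)A+B_j\big).
$$

A 1-transfer produces a stockpile containing $\varphi(\xi)A$. Label it with the stage of the equation, and retire $p'$.

**Stage $j$ for an equation.** Let the equation be $v_1+\dots+v_r=c$, where $v_1,\dots,v_r$ are its terms. The active stockpiles contain $v_1A+B_j,\dots,v_rA+B_j$. Demand $cA+rB_j$. Obtaining $r$ units of $B_j$ requires emptying all of them. So the demand can be met exactly if and only if the equation holds.

**Verification.** Each stage preserves the invariant. For each material, the cumulative amount named in the demands never exceeds the cumulative supply. For $A$ in the equation stages, this holds because the variable stages leave $7/4$ units per term, while $c<\frac74r$ in (7). The other cases are immediate from the construction. Thus the total stock always suffices, and the final demand is well defined.

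The only choices in a plan with zero penalty are the values of the variables. Such a plan exists exactly when (7) is solvable. The instance has polynomial size, so Theorem 3 completes the proof. ∎

### 3.4 Two Stockpiles and Two Specifications

*Proof of Theorem 4(c).* We reduce from Subset Product, which is NP-complete (Garey and Johnson, 1979, Problem SP14). Given integers $a_1,\dots,a_m\ge2$ and $b\ge1$, it asks whether $\prod_{i\in I}a_i=b$ for some $I\subseteq[m]$.

Use the materials $A=(0,0)$, $B=(0,1)$ and $C=(1,0)$, so that the specifications are the fractions of $C$ and $B$. The first stockpile will make binary choices, and the second will record their product.

Begin by supplying $9C$ to the second stockpile. There are $m$ rounds. In a plan with zero penalty, each round starts with the first stockpile empty. The second holds a known amount, at least 9, of a blend of $B$ and $C$ in which the fraction of $C$ is positive.

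In round $i$, put $\tau=9/(10(a_i-1))$ and use the following events. Demands have no limits except those stated.

1. Demand all the stock except $1+\tau$ units.
2. Supply $2A$ to the first stockpile and demand one unit. The first stockpile keeps an arbitrary amount $y\in[1,2]$. The second keeps $2+\tau-y>0$.
3. Supply $9(1+\tau)B$ to the second stockpile.
4. Supply one unit of $B$ to the first stockpile. Demand one unit with limit 0 on $C$.
5. Supply $2A$ to the first stockpile. Demand one unit with limit 0 on $C$ and limit $1/6$ on $B$.
6. Demand three units.
7. Supply one unit of $A$ to the first stockpile. Demand one unit with limit 0 on both $B$ and $C$.

Only the first stockpile can serve Steps 4, 5 and 7 without penalty. After Step 4 it holds $y$ units, of which $y/(y+1)$ are $B$. The limit in Step 5 therefore reads

$$
\frac{y}{(y+1)(y+2)}\le\frac16,\qquad\text{that is,}\qquad (y-1)(y-2)\ge0.
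$$

This holds exactly for $y\in\{1,2\}$.

After Step 5, the first stockpile holds $y+1\le3$ units and contains some $B$. It can be emptied in Step 6. Step 7 can be met without penalty if and only if this is done. The round then ends with the first stockpile empty and $9+10\tau$ units in the second, as required.

Only Step 3 changes the composition of the second stockpile. It multiplies the fraction of $C$ by

$$
\frac{1+\tau}{10(1+\tau)}=\frac1{10}\quad\text{if }y=1,\qquad
\frac{\tau}{10\tau+9}=\frac1{10a_i}\quad\text{if }y=2.
$$

After the last round, this fraction is $10^{-m}/\prod_{i\in I}a_i$, where $I$ is the set of rounds with $y=2$. Put $\gamma=10^{-m}/b$. Add a demand of one unit with limit $\gamma$ on $C$ and limit $1-\gamma$ on $B$. It has zero penalty exactly when $\prod_{i\in I}a_i=b$. ∎

### 3.5 The Standard Pooling Problem

In Section 3.3, the second specification and the material $C$ only control which stockpiles serve which demands. In a general network, the arcs can do this instead.

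**Theorem 5.** *Feasibility of the standard pooling problem with fixed supplies and demands is ∃ℝ-complete. This holds even with one specification, source specifications in $\{0,1\}$, upper limits only, and two incoming arcs per pool.*

*Proof.* Membership follows from the bilinear formulation. For hardness, take the construction of Section 3.3 and omit the supplies of $C$. Give $A$ the specification 0, and replace all $B_j$ by one material $B$ with specification 1. Recompute the final demand so that total demand equals total supply and total allowance equals total content.

Before the final demand, every stockpile in that construction has the following history. It receives one pure supply and is active for exactly one demand. It is then either retired, or given one pure supply of the other material, after which it is active for some further demands.

Create a source for each supply and a terminal for each demand. Connect the first source of a stockpile to the first demand for which the stockpile is active. If there is no second supply, also connect this source to the final terminal. Otherwise, create a pool fed by the two sources of the stockpile. Connect this pool to the further demands for which the stockpile is active, and to the final terminal.

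There are no pool-to-pool arcs. Since supplies are fixed, each pool receives the remainder of its first source and all of its second source. As before, conservation forces every terminal to receive exactly its allowance. The arcs permit only the active stockpiles to serve a demand. Hence the analysis of the stages applies unchanged, and the instance is feasible exactly when (7) is solvable. ∎

Theorem 5 also applies to flow maximization with zero lower bounds. Treat the supplies and demands as capacities, and ask whether the maximum flow equals the total supply.

Feasibility of a rational MILP is in NP. Therefore, unless NP $=$ ∃ℝ, none of the problems in Theorems 2, 4(a), 4(b) and 5 has an exact MILP reformulation constructible in polynomial time.

## 4 Bound Tightening

Optimization-based bound tightening uses an objective cutoff to discard feasible points. A relaxation built afterwards need not contain the whole convex hull, so Theorem 1 does not by itself limit its strength. We now give a limit that applies even to the best possible bounds.

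We allow bounds on all the quantities

$$
w_t,\qquad y_t,\qquad h_{st},\qquad D_{st},\qquad H_{st}. \tag{8}
$$

Up to constants, they include every row sum, column sum and overall sum at the pools of our path, in both the source-based and terminal-based formulations of Jalilian and Kocuk (2023).

For a given objective, the *ideal bounds* are the minimum and maximum of each quantity in (8) over the optimal solutions. No procedure that retains all optimal solutions can produce tighter bounds. By Theorem 1, applied to a single point, the ideal bounds on $w_1$ for a rational objective can equal any algebraic number in $[2/3,1]$.

**Theorem 6.** *There is a polyhedron $\mathcal B$, defined by bounds on the quantities (8) for $n=17$, with the following property. For every semidefinite representable set $\mathcal R\supseteq\tilde{\mathcal C}_{17}\cap\mathcal B$, there is an affine objective $f$ whose ideal bounds define $\mathcal B$ and for which*

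$$
\inf\{f(x):x\in\mathcal R\cap\mathcal B\}<\min\{f(x):x\in\tilde{\mathcal C}_{17}\}.
$$

The relaxation $\mathcal R$ may have any finite size, but it is chosen from the bounds alone. Examples are the row-column relaxation of Jalilian and Kocuk with their valid inequalities, and the intersection of the exact hulls $\operatorname{conv}(\tilde{\mathcal T})$ of all pools.

The proof uses the following result.

**Theorem 7** (Scheiderer, 2018, Section 4). *Let $\Omega\subseteq\mathbb R^2$ be a compact semialgebraic set with nonempty interior. Let $v(\alpha,\beta)$ be the vector of all monomials of degree at most six. Then $\operatorname{conv}(v(\Omega))$ is not semidefinite representable.*

We also use the standard facts, recalled in the same paper, that semidefinite representability is preserved by finite intersections, affine images, conic hulls and closures.

*Proof of Theorem 6.* Put $\nu:=\sum_{t\ne1,9}(1-w_t)$, and let $G$ be the face of $P_{17}$ on which $\nu=0$. Condition (5) holds: raise all $w_t$ with $t\ne1,9$ to 1. The face is the rectangle given by $w_1\in[2/3,1]$ and $w_9\in[0,1]$. Define $\mathcal B$ by the ranges of the quantities (8) over $G$. In particular, $\nu=0$ on $\mathcal B$.

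On $G$, write $\alpha=\rho_1=\dots=\rho_8$ and $\beta=\rho_9=\dots=\rho_{17}$. The pairs $(\alpha,\beta)$ form a compact semialgebraic set $\Omega$ with nonempty interior.

For fixed $w_1$, every quantity in (8) is monotone in $w_9$. Indeed, $y_9=\dots=y_{17}$ and $\beta$ decrease with $w_9$, while $\alpha$ is constant. By (3) and (4), this settles all quantities except $h_{st}$ with $s\ge10$, and these equal $\beta^{t-s+1}$. Hence all the bounds defining $\mathcal B$ are attained on the two edges $w_9=0$ and $w_9=1$ of $G$.

We next construct objectives for which both edges are optimal. By (3),

$$
H_{9-a,\,9+b}=y_9\,\alpha^a\beta^b\quad\text{on }G,\qquad 0\le a,b\le8. \tag{9}
$$

Since $1-w_9=y_9-y_8$, we have $(1-\alpha)(1-\beta)(1-w_9)=\beta-\alpha$. Therefore

$$
\omega:=(1-\alpha)^2(1-\beta)^2\,w_9(1-w_9)=(\beta-\alpha)\big((1-\alpha)(1-\beta)-(\beta-\alpha)\big)
$$

is a polynomial of degree at most two in each of $\alpha$ and $\beta$. It vanishes on the two edges and is positive on the rest of $G$.

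By (9), every polynomial $p(\alpha,\beta)$ of degree at most six gives an affine function $f_p$ of $x$, depending linearly on $p$, with

$$
f_p=y_9\,\omega\,p\quad\text{on }G.
$$

Suppose that $p\ge0$ on $\Omega$. Lemma 1 gives an objective $f_p^*$ with minimum 0 that agrees with $f_p$ on $\mathcal B$. Its optimal plans lie in $G$ and include both edges. Its ideal bounds therefore define $\mathcal B$.

Assume, for a contradiction, that none of these objectives has a negative value on $\mathcal R\cap\mathcal B$. For $x\in\mathcal R\cap\mathcal B$, identify the linear functional $p\mapsto f_p(x)$ with the vector of its values on the monomials. The set $\mathcal M$ of these vectors is an affine image of $\mathcal R\cap\mathcal B$, so it is semidefinite representable.

By assumption, every element of $\mathcal M$ is nonnegative on all $p$ that are nonnegative on $\Omega$. By conic duality, $\mathcal M\subseteq\operatorname{cone}(v(\Omega))$. This cone is closed, because $\Omega$ is compact and one coordinate of $v$ equals 1. On the other hand, the plans in $G$ with $0<w_9<1$ show that $\mathcal M$ contains a positive multiple of $v(\alpha,\beta)$ for a dense set of points of $\Omega$.

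Thus the closed conic hull of $\mathcal M$ equals $\operatorname{cone}(v(\Omega))$, and this cone is semidefinite representable. Setting its constant coordinate to 1 gives a semidefinite representation of $\operatorname{conv}(v(\Omega))$, contrary to Theorem 7. ∎

## 5 Conclusion

We examined how far the rank-one approach of Jalilian and Kocuk can be extended beyond a single pool. First, the convex hulls of one family of paths contain all compact convex semialgebraic sets as images of faces, and linear optimization over that family is ∃ℝ-complete. Second, the mining problem is ∃ℝ-complete when either the number of stockpiles or the number of specifications is two and the other is unrestricted. It is NP-hard when both are two. Third, the standard pooling problem is ∃ℝ-complete with one specification. Finally, ideal bound tightening does not make semidefinite relaxations built from flow bounds exact for all linear objectives.

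These results do not rule out good approximations, so they are consistent with the small gaps reported on practical instances. We leave open whether the mining problem remains ∃ℝ-complete when the numbers of stockpiles and specifications are both fixed.

## References

Abrahamsen, M., Adamaszek, A., and Miltzow, T. (2022). The art gallery problem is ∃ℝ-complete. *Journal of the ACM*, 69(1). arXiv:1704.06969.

Alfaki, M. and Haugland, D. (2013). Strong formulations for the pooling problem. *Journal of Global Optimization*, 56.

Audet, C., Brimberg, J., Hansen, P., Le Digabel, S., and Mladenović, N. (2004). Pooling problem: Alternate formulations and solution methods. *Management Science*, 50.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Boland, N., Kalinowski, T., and Rigterink, F. (2017). A polynomially solvable case of the pooling problem. *Journal of Global Optimization*, 67. arXiv:1508.03181.

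Boland, N., Kalinowski, T., Rigterink, F., and Savelsbergh, M. (2015). A special case of the generalized pooling problem arising in the mining industry. Optimization Online preprint.

Canny, J. (1988). Some algebraic and geometric computations in PSPACE. In *Proceedings of the 20th ACM Symposium on Theory of Computing*.

Dey, S. S. and Gupte, A. (2015). Analysis of MILP techniques for the pooling problem. *Operations Research*, 63.

Dey, S. S., Kocuk, B., and Santana, A. (2020). Convexifications of rank-one-based substructures in QCQPs and applications to the pooling problem. *Journal of Global Optimization*, 77. arXiv:1902.00739.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. W. H. Freeman.

Haugland, D. (2016). The computational complexity of the pooling problem. *Journal of Global Optimization*, 64.

Haverly, C. A. (1978). Studies of the behavior of recursion for the pooling problem. *ACM SIGMAP Bulletin*, 25.

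Jalilian, M. and Kocuk, B. (2023). Improved rank-one-based relaxations and bound tightening techniques for the pooling problem. Preprint. Journal version in *Optimization and Engineering* (2025), doi:10.1007/s11081-025-09997-6.

Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346. Springer.

Scheiderer, C. (2018). Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2. arXiv:1612.07048.
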